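# How Much Feedback Makes Switching Free? Bandit Learning under a Message Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

With switching costs, the minimax regret over $T$ rounds and $K$ actions is $\widetilde\Theta(K^{1/3}T^{2/3})$ under bandit feedback and $\widetilde\Theta(\sqrt T)$ under full information. Cheng, Zhou and Ji (2023) showed that closing this gap takes $\widetilde\Theta(KT)$ extra loss observations. We determine what a given amount of feedback can achieve when its type is unrestricted. A monitor that sees the past losses may send a bandit learner $M$ arbitrary messages, and the learner may also make $B$ extra observations. If the monitor decides when to send and $M$ is at least polylogarithmic, the minimax regret is
$$\widetilde\Theta\Big(\sqrt T+\min\big\{(T/M)^{2/3},\ T/(M\sqrt B)\big\}\Big).$$
Thus *polylogarithmically many bits about the past remove the polynomial dependence on $K$*, and, with no extra observations, *$\widetilde\Theta(T^{1/4})$ bits are necessary and sufficient for the full-information rate*. Without switching costs, polylogarithmically many bits already give that rate. We also characterize the minimax regret when the learner must request each message. In that case $\widetilde\Theta(\sqrt T)$ messages are needed, however long they are.

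## 1. Introduction

In online learning, a learner picks one of $K$ actions in each of $T$ rounds and competes with the best fixed action in hindsight. The attainable regret depends on the feedback. It is $\Theta(\sqrt{T\log K})$ if all losses are revealed (Cesa-Bianchi & Lugosi, 2006) and $\widetilde\Theta(\sqrt{KT})$ if only the incurred loss is revealed (Auer et al., 2002). Throughout, tildes hide factors polylogarithmic in $K$ and $T$.

A unit charge for each change of action widens this gap. The full-information rate is unaffected (Geulen et al., 2010), while the bandit rate rises to $\widetilde\Theta(K^{1/3}T^{2/3})$ (Arora et al., 2012; Dekel et al., 2014).

Cheng et al. (2023) asked how the amount and type of feedback determine the regret between these extremes. They proved that a bandit learner with $B$ extra observations has minimax regret $\widetilde\Theta(\min\{K^{1/3}T^{2/3},T\sqrt{K/B}\})$. The types of feedback they compare all consist of individual losses. Feedback can also be a summary, such as a periodic benchmark report or a warning that a competing action is doing well. This leaves the general question open: *over all types of feedback about the past, how much must reach a bandit learner for it to attain a given regret?*

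**Our Contributions.** We answer this question by adding a *monitor* that sees the past losses and can send at most $M$ messages.

**(i)** We characterize the minimax regret for *alerts*, which are messages timed by the monitor (Section 3). The lower bound allows messages of unlimited length, while the matching algorithm uses $O(\log K+\log\log T)$ bits per message. Alerts and bandit feedback are much stronger together than apart. With two actions, $T^{1/4}$ alerts alone give regret $\widetilde\Theta(T^{3/4})$ and bandit feedback alone gives $\widetilde\Theta(T^{2/3})$. Together they give $\widetilde\Theta(\sqrt T)$.

**(ii)** We give an algorithmic framework that reduces $K$ actions to two using polylogarithmically many alerts (Section 4). This yields a new result for ordinary adversarial bandits as well: $O(\log^2K\log^2T)$ short alerts lower the regret from order $\sqrt{KT}$ to $O(\sqrt T\log^2K)$.

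**(iii)** We characterize the minimax regret for *reports*, which are messages timed by the learner (Section 5). Observations, reports and alerts are polynomially separated (Table 1).

**Table 1.** Bandit learning with switching costs and one kind of additional feedback, up to polylogarithmic factors.

| Additional feedback | Minimax regret | Amount needed for $\widetilde O(\sqrt T)$ |
|---|---|---|
| $B$ observations (Cheng et al., 2023) | $\min\{K^{1/3}T^{2/3},\,T\sqrt{K/B}\}$ | $KT$ |
| $M$ reports (Theorem 3) | $\sqrt T+\min\{T/M,\,(KT^2/M)^{1/3}\}$ | $T^{1/2}$ |
| $M\ge\mathrm{polylog}(KT)$ alerts (Theorem 1) | $\sqrt T+(T/M)^{2/3}$ | $T^{1/4}$ |

## 2. Problem Setup

Let $K,T\ge2$ and $\nu:=\lceil\log_2T\rceil+1$. An oblivious adversary fixes $\ell_1,\dots,\ell_T\in[0,1]^K$, and we write $L_t:=\sum_{s\le t}\ell_s$. Round $t$ proceeds as follows.

1. The monitor may send a message. It knows $\ell_{1:t-1}$ and the learner's history, including its random choices.
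2. The learner chooses an action $X_t\in[K]$ and a set $\mathcal O_t$ of other actions.
3. The learner observes $\ell_t[k]$ for $k\in\{X_t\}\cup\mathcal O_t$.

On every run, at most $M\in[T]$ messages may be sent, and $\sum_t|\mathcal O_t|\le B$, where $0\le B\le(K-1)T$. Terms with $B$ in a denominator are infinite when $B=0$. With $S$ denoting the number of switches, the regret is
$$R_T:=\sum_{t=1}^T\ell_t[X_t]+S-\min_kL_T[k].$$

A message is an **alert** if the monitor chooses when to send it. It is a **report** if it is sent exactly when the learner requests it. In both cases the content is unrestricted. We write $R_T^{\mathrm{alert}}$ and $R_T^{\mathrm{report}}$ for the smallest worst-case expected regret over all learner–monitor pairs. Any additional feedback about the past that arrives in at most $M$ rounds is a special case of $M$ alerts.

Since $-T\le R_T\le2T$, changing an algorithm on an event of probability $O(1/T)$ changes its expected regret by $O(1)$. It therefore suffices for our algorithms to meet the budgets with probability $1-O(1/T)$.

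## 3. Bandit Learning with Switching Costs under an Alert Budget

### 3.1 Minimax Regret

**Theorem 1.** *There is $M_0=O(\log^2K\log^4T)$ such that for every $B$ and every $M\ge M_0$,*
$$R_T^{\mathrm{alert}}=\widetilde\Theta\left(\sqrt T+\min\left\{\Big(\frac TM\Big)^{2/3},\ \frac{T}{M\sqrt B}\right\}\right).$$
*The upper bound uses alerts of $O(\log K+\log\log T)$ bits from a monitor that never observes the learner.*

**Remark 1.** Until the regret reaches $\sqrt T$, a budget of $M$ alerts acts like replacing $K$ by $2$ and $T$ by $T/M$ in the bound of Cheng et al. Their phase transition in $B$ moves to $(T/M)^{2/3}$.

### 3.2 Lower Bound

**Proposition 1.** *The lower bound in Theorem 1 holds for every $M\ge1$.*

The proof is in Appendix A. Here is an outline.

**Step 1: Building the instance.** Use two actions and $m$ epochs of length $H\approx T/m$. In each epoch, a fresh fair coin decides which action is better by $\epsilon$. The gap is hidden by the random walk of Dekel et al. (2014).

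**Step 2: Bounding the value of alerts.** Even the absence of an alert can be informative. We therefore couple each epoch with the run in which the monitor stays silent. For a logarithmically small noise level $\sigma$, this gives
$$\mathbb E R_T\ \ge\ \frac{\epsilon H}{2}\Big(\underbrace{\sqrt{m/3}}_{\text{best action}}-\underbrace{4M}_{\text{alerts}}-\underbrace{\tfrac{3\epsilon}{\sigma}\sqrt{m\,(\nu m+\nu\,\mathbb ES+B)}}_{\text{exploration}}\Big)+\mathbb ES-2.\tag{1}$$

**Step 3: Choosing the parameters.** Take $m\asymp M^2$, and take $\epsilon$ as large as the exploration term permits.

### 3.3 Insights and Questions about Algorithm Design

An alert helps only within its own epoch, so about $M^2$ epochs neutralize $M$ alerts. However, the random signs then partly cancel, and the lead of the best action shrinks from about $\epsilon T$ to about $\epsilon T/M$. Matching this bound raises two questions.

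***(Q1)** The hard instance has only two actions. Why should more actions not be harder?*

***(Q2)** How can $M$ alerts keep up with $M^2$ epochs of arbitrary losses?*

## 4. Learning Algorithms and Upper Bounds

Our framework has three components.

**Duels.** A duel is given an action $i$ and, round by round, a reference action $J_t$. Until told to stop, it plays either $i$ (written $s_t=1$) or $J_t$ (written $s_t=-1$). Let $d_t:=\ell_t[J_t]-\ell_t[i]$. For $0<\gamma\le1\le r$, we call it a *$(\gamma,r)$-duel* if
$$\mathbb E\sum_{t\in I}s_td_t\ \ge\ \gamma\Big|\sum_{t\in I}d_t\Big|-r\tag{2}$$
whenever the losses, the reference actions and its interval $I$ are fixed in advance. A duel only has to beat a fair coin by a small fraction of the gap.

**Segments and Phases.** We run exponential weights, but update an action's weight only when its advantage has moved by $h$. The time between two such updates is a *segment*. A duel on a segment profits from that movement. Once enough weight has moved, the profit exceeds the regret of exponential weights and pays for doubling $h$. Hence the weights can move only polylogarithmically much in total.

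**Channels.** A channel selects time-disjoint segments, each with probability proportional to its weight. Channel $0$ schedules the duels, and the other channels supply a reference action that rarely changes.

> **Algorithm 1: Boosting with Duels**
>
> **Input:** a $(\gamma,r)$-duel, and estimates $\widehat L_t$, available after round $t$, with $\widehat L_0=0$ and $\|\widehat L_t-L_t\|_\infty\le\theta$. Write $\widehat\ell_t:=\widehat L_t-\widehat L_{t-1}$.
>
> **Parameters:** $\delta=\gamma/(2^{10}\ln 2K)$, $\;Q=1/(8\delta^2)$, $\;N=\lceil8\ln T\rceil$, and initially $h=h_0:=8(r+2)/\gamma+6\theta/\delta$.
>
> **To start a phase**, open for each action a segment $e$ with weight $w_e=1/K$ and value $x_e=0$. **In each round $t$:**
>
> 1. Offer the newly opened segments, one at a time, to independent channels $0,\dots,N$. An idle channel takes $e$ with probability $w_e/(4-b_e)$, where $b_e$ is the total weight of the still-open segments offered before $e$. It holds $e$ until $e$ ends.
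> 2. Let $J_t$ be the action held by the first busy channel among $1,\dots,N$, or action $1$ if all are idle.
> 3. While channel $0$ holds a segment, run one duel, with fresh randomness, between that segment's action and $J_t$. If channel $0$ is idle, play $J_t$.
> 4. Let $p_t$ be the normalized weights of the open segments. For each $k$, add $\langle p_t,\widehat\ell_t\rangle-\widehat\ell_t[k]$ to the value of its open segment.
> 5. Each segment with $|x_e|\ge h$ *matures* and ends. If the weight matured in this phase is at least $Q$, the phase is *complete*: end all segments, double $h$, and start a new phase. Otherwise replace each newly matured $e$ by a segment for the same action, with weight $w_e\exp(\delta x_e/h)$ and value $0$.

The next result answers **(Q1)**. Its proof is in Appendix B.

**Proposition 2.** *Excluding switching costs, Algorithm 1 has expected regret $O\big((r+\theta\log K)\gamma^{-2}\log^2K\big)$. Each channel takes at most $\nu Q$ segments in expectation. With probability at least $1-1/T$, no channel takes more than $2\nu Q$.*

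**Instantiation via EXP3.** Let the monitor run Algorithm 1 with $\widehat L_t=L_t$ and $\theta=0$. Whenever a channel takes or releases a segment, the monitor announces $J_t$, the action held by channel $0$, and whether a new duel begins. With probability at least $1-1/T$, this takes at most $4(N+1)\nu Q$ alerts.

The learner runs each duel as two-armed EXP3 with loss estimates and learning rate $\sqrt{\ln 2/T}$. Its regret over at most $T$ rounds is at most $2\sqrt T$ (Bubeck & Cesa-Bianchi, 2012, Theorem 3.1 and its proof). That regret equals $\frac12(|\sum d_t|-\mathbb E\sum s_td_t)$, so this is a $(1,4\sqrt T)$-duel. Proposition 2 now gives the following.

**Theorem 2.** *Without switching costs and with $B=0$, regret $O(\sqrt T\log^2K)$ is achievable with $O(\log^2K\log^2T)$ alerts of $O(\log K)$ bits each.*

**Remark 2.** A constant number of alerts would not suffice. Suppose $b:=\lfloor K^{1/(4M)}\rfloor\ge2$ and $H:=\lfloor T/(4M)\rfloor\ge b$. Label the actions by strings in $[b]^{4M}$, using every string. In the $j$th of $4M$ epochs, let losses depend only on the $j$th letter, following an independent copy of the $b$-armed instance of Auer et al. (2002) with gap $\epsilon=\frac18\sqrt{b/H}$.

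By their Lemma A.1, a learner that hears nothing during an epoch plays the right letter with expected frequency at most $1/b+\frac12\sqrt{-(H/b)\ln(1-4\epsilon^2)}\le2/3$. At most a quarter of the epochs contain an alert. The regret is therefore at least $4MH\epsilon/12=\Omega(\sqrt{bMT})$.

**Instantiation via Two-Scale Momentum.** EXP3 switches too often when switches are charged. We instead let $\mathbb Es_t$ follow the running sum of the $d_t$, which earns a gain quadratic in that sum.

Divide time into blocks of length $\tau$. The learner estimates the sum inside the current block by sampling at rate $q$, and the monitor handles the completed blocks. The sum of the squared block totals is itself part of the gain, so the duel can stop once it is large. Until then, Cauchy–Schwarz bounds the number of alerts by about $\sqrt{T/\tau}$. This answers **(Q2)**. Appendix C gives the construction and proves the following.

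**Proposition 3.** *Algorithm 1 with the momentum duel attains the upper bound in Theorem 1, with alerts of the stated form.*

Propositions 1 and 3 together prove Theorem 1.

## 5. Bandit Learning with Switching Costs under a Report Budget

### 5.1 Minimax Regret

**Theorem 3.** *For every $B$ and every $M\ge1$,*
$$R_T^{\mathrm{report}}=\widetilde\Theta\left(\sqrt T+\min\left\{\frac TM,\ \Big(\frac{KT^2}{M}\Big)^{1/3},\ T\sqrt{\frac{K}{MB}}\right\}\right).$$
*The upper bound uses reports consisting of $K$ sums of past losses.*

The proof is in Appendix D. The lower bound hides the best action's entire advantage in one random window of length about $T/M$. For the upper bound, the learner runs Algorithm 1 itself and builds $\widehat L_t$ from reports and samples.

### 5.2 Impact of Feedback Type

**Remark 3.** Suppose the learner explores $n$ times, through switches or observations. When $n$ is large, the leading terms for the three types of feedback are
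$$\underbrace{T\sqrt{K/n}}_{\text{no messages}},\qquad\underbrace{T\sqrt{K/(Mn)}}_{\text{reports}},\qquad\underbrace{T/\sqrt{M^2n}}_{\text{alerts}}.$$
Observations add to $n$, which is why few of them do not help. Reports multiply $n$ by $M$, and alerts multiply it by $KM^2$. Alerts achieve this with logarithmically many bits, while a report may contain the whole history. The separation therefore comes entirely from who chooses the timing.

## 6. Related Work

**Feedback and Switching Costs.** Cheng et al. (2023) is the closest work, and Theorem 3 with $M=1$ recovers its rate. Gan (2026) determines the logarithmic factors for pure bandit feedback. Cesa-Bianchi et al. (2026) classify all feedback graphs with switching costs. In these models, feedback consists of individual losses. Our hard instances use the walk of Dekel et al. (2014) with the per-action noise of Shi et al. (2022), as do those of Cheng et al.

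**Limited Switches.** A monitor could simply run a full-information algorithm and announce its switches. This gives regret $\widetilde O(\sqrt T+T/M)$, which is optimal for a budget of $M$ switches (Altschuler & Talwar, 2018). Epochs with independent random signs also appear in their lower bounds.

**Negative Regret.** Kanade et al. (2012) use gains made inside blocks to pay for infrequent synchronization in distributed prediction. Cesa-Bianchi et al. (2026) use gains from following recent comparisons to pay for estimation variance. Peng & Zhang (2023) exploit negative regret in a small pool of experts to save memory. We rely on the same principle, but use the gains to bound the total movement of the weights. The channel rule is a standard online contention resolution scheme (Alaei, 2014).

**Hints and Bits.** Russo et al. (2024) allow a few queries that reveal the best action of the *coming* round, whereas our monitor knows only the past. Shufaro et al. (2024) relate regret to accumulated information in Bayesian problems. We are not aware of earlier minimax bounds for adversarial bandits under a budget of arbitrary messages.

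## 7. Conclusion

We determined how much feedback about the past must reach a bandit learner when its form is unrestricted. Polylogarithmically many bits remove the price of having many actions, and $\widetilde\Theta(T^{1/4})$ bits remove the price of switching. These are savings in communication, since the monitor still sees every loss. The exact logarithmic factors, the dependence on $K$ for $M<M_0$, and high-probability guarantees remain open.

## Appendix A. Proof of Proposition 1

Independent fair-coin losses force regret $\Omega(\sqrt T)$ under any feedback about the past. We may therefore ignore additive constants, and any regime in which the claimed bound is $O(\sqrt T)$.

### A.1 The loss sequences

Use $m\le T$ epochs of length $H=\lfloor T/m\rfloor\ge T/(2m)$. Leftover rounds have zero losses. Index the rounds of an epoch by $t\in[H]$, and let $\rho(t)$ be $t$ minus the largest power of two dividing $t$. Iterating $\rho$ reaches $0$ within $\nu$ steps, and each $s\ge0$ satisfies $\rho(t)\le s<t$ for at most $\nu$ values of $t$ (Dekel et al., 2014, Lemma 2).

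Each epoch has a mean vector $\mu\in[-\frac14,\frac14]^K$. Set $G(0)=0$ and
$$G(t)=G(\rho(t))+\xi_t,\qquad \ell_t^{\mathrm{init}}[k]=\tfrac12+G(t)+\mu[k]+\xi_{t,k}.$$
All the $\xi$'s, in all epochs, are independent $\mathcal N(0,\sigma^2)$, where $\sigma^{-2}=32(\nu+1)\ln(KT)$. The actual loss is the projection of $\ell_t^{\mathrm{init}}[k]$ onto $[0,1]$.

The noise in each entry has variance $v\le1/(32\ln KT)$. The expected projection error per entry is thus at most
$$\int_{1/4}^\infty2\exp(-x^2/2v)\,dx\le8v\exp(-1/(32v))\le1/(KT).$$
Measuring regret on $\ell^{\mathrm{init}}$ therefore changes its expectation by at most $2$.

### A.2 The silent run

Fix an epoch. Condition on all earlier epochs and on the internal randomness of the learner and the monitor. The *silent run* is what the learner would do in this epoch if no message arrived, completed arbitrarily where this is undefined. It agrees with the actual run until the first message of the epoch.

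The *transcript* of the silent run records, for each $t$, the value $Z_t:=G(t)+\mu[X_t]$ and the observed entries of $\ell_t^{\mathrm{init}}$. Let $Z_0=0$, and let $X_0$ be a dummy action with mean $0$. Given the earlier transcript,
$$Z_t\sim\mathcal N\big(Z_{\rho(t)}+\mu[X_t]-\mu[X_{\rho(t)}],\ \sigma^2\big).$$
Given also $Z_t$, the observed entries are independent $\mathcal N(\frac12+Z_t+\mu[k]-\mu[X_t],\sigma^2)$. So for two mean vectors that differ by $\Delta$, the conditional KL divergence of round $t$, in either direction, is
$$\kappa_t(\Delta)=\frac1{2\sigma^2}\Big((\Delta[X_t]-\Delta[X_{\rho(t)}])^2+\sum_{k\in\mathcal O_t}(\Delta[k]-\Delta[X_t])^2\Big).\tag{3}$$
This quantity is determined by the transcript before round $t$.

For the *actual* run in epoch $j$, let $U_j:=|\{t:X_t\ne X_{\rho(t)}\}|+\sum_t|\mathcal O_t|$. If $X_t\neq X_{\rho(t)}$, then $X_s\ne X_{s+1}$ for some $\rho(t)\le s<t$. Hence
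$$\sum_jU_j\le\nu(m+S)+B.\tag{4}$$

### A.3 Proof of Eq. (1)

By making actions $2,\dots,K$ identical, we may assume $K=2$. In epoch $j$, let $\mu=\frac{\epsilon\chi_j}2(-1,1)$, where the $\chi_j$ are independent fair signs. Write $s_t=1$ if $X_t=1$ and $s_t=-1$ otherwise, so that $\mu[X_t]=-\epsilon\chi_js_t/2$. Let $\alpha_j$ be the probability that epoch $j$ contains a message. Then $\sum_j\alpha_j\le M$.

On the silent run of epoch $j$, let $V:=\sum_t\kappa_t$ with $\Delta=\epsilon(-1,1)$. Let $\beta_t$ be the conditional mean of $\chi_j$ given the transcript through round $t$. We claim that
$$\mathbb E|\beta_H|\le2\,\mathbb E\min\{\sqrt V,1\}.\tag{5}$$

We use the stopping argument of Lenglart (1977). For $x\in(0,1)$, let $\zeta$ be the largest $t\in\{0,\dots,H\}$ with $\sum_{s\le t}\kappa_s\le x^2$. This is a stopping time because $\kappa_t$ is predictable. Let $P_\pm$ be the laws of the stopped transcript given $\chi_j=\pm1$. The inequality $(a-b)\ln(a/b)\ge2(a-b)^2/(a+b)$ and the chain rule give
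$$\mathbb E\beta_\zeta^2=\int\frac{(dP_+-dP_-)^2}{2(dP_++dP_-)}\le\frac{D_{\mathrm{KL}}(P_+\|P_-)+D_{\mathrm{KL}}(P_-\|P_+)}4\le\frac{\mathbb E\min\{V,x^2\}}2.$$
Since $\zeta=H$ when $V\le x^2$, Markov's inequality yields
$$\mathbb P(|\beta_H|>x)\le\mathbb P(V>x^2)+\tfrac12\mathbb E\min\{V/x^2,1\}.$$
Integrated over $x\in(0,1)$, each term on the right is at most $\mathbb E\min\{\sqrt V,1\}$. This proves (5).

If epoch $j$ has no message, the two runs coincide and (3) gives $V\le2\epsilon^2U_j/\sigma^2$. Hence $\mathbb E|\beta_H|\le2\alpha_j+(3\epsilon/\sigma)\mathbb E\sqrt{U_j}$.

On the silent run, $\mathbb E[\chi_js_t]\le\mathbb E|\beta_{t-1}|\le\mathbb E|\beta_H|$, because $\beta$ is a martingale. Passing to the actual run adds at most $2\alpha_j$. So in every round of epoch $j$,
$$\mathbb E[\chi_js_t]\le4\alpha_j+(3\epsilon/\sigma)\,\mathbb E\sqrt{U_j}.$$

Compare the learner with the action favored by the sign of $\sum_j\chi_j$. The walk $G$ cancels, and the terms $\xi_{t,k}$ have mean zero for both. Khintchine's inequality gives $\mathbb E|\sum_j\chi_j|\ge\sqrt{m/3}$. Summing over the rounds and applying Cauchy–Schwarz with (4) proves (1).

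### A.4 Choosing the parameters

We may assume $M\le T^{1/4}$ and $T\ge300^2$, since otherwise the claimed bound is $O(\sqrt T)$. Set
$$m=300M^2\le T,\qquad n=(T/M)^{2/3}+B+m,\qquad \epsilon=\frac{\sigma}{52\sqrt{\nu n}}.$$
The exploration term in (1) is at most $M(1+\mathbb ES/n)$. Also, $\epsilon HM\le T/(M\sqrt n)\le n$. Therefore
$$\mathbb ER_T\ge\frac{\epsilon HM}2\Big(5-\frac{\mathbb ES}n\Big)+\mathbb ES-2\ge\frac52\epsilon HM-2=\widetilde\Omega\Big(\frac T{M\sqrt n}\Big)-2.$$
Finally, $M^2\le\sqrt T\le(T/M)^{2/3}$, so $n=O((T/M)^{2/3}+B)$. This gives the claimed bound. ∎

## Appendix B. Proof of Proposition 2

The segments depend only on $\widehat L$, which we regard as fixed. For a segment $e$ of action $k_e$ covering the rounds $I_e$, let
$$y_e:=\sum_{t\in I_e}\big(\langle p_t,\ell_t\rangle-\ell_t[k_e]\big).$$
Let $A:=2\ln(2K)/\delta$.

**Lemma 1.** *In a phase with scale $h$:*

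- *(a) the total open weight $W$ lies in $[\frac12,2]$ in every round, and $\sum_ew_e\le Q+2\le2Q$;*
- *(b) $\sum_ew_ey_e=0$, and $|y_e|\ge h/2$ for every matured $e$;*
- *(c) $\sum_t(\langle p_t,\ell_t\rangle-\ell_t[k])\le Ah$ for every action $k$.*

*Proof.* **(a)** A value changes by at most $1+4\theta\le h$ per round. Thus $a_e:=\delta x_e/h$ always satisfies $|a_e|\le2\delta$, and $|a_e|\le\delta$ if $e$ is open at the start of a round.

Since $p_t$ is proportional to the open weights, each round adds zero to $\sum_ew_ea_e$. At the start of a round we therefore have
$$\Big|\sum_{\text{matured}}w_ea_e\Big|=\Big|\sum_{\text{open}}w_ea_e\Big|\le\delta W,\qquad W=1+\sum_{\text{matured}}w_e(\exp(a_e)-1).$$
The matured weight is below $Q$, and $0\le\exp(a_e)-1-a_e\le4\delta^2$. Hence $1-\delta W\le W\le\frac32+\delta W$, so $W\in[\frac12,2]$. Every segment either matured before the last round of the phase or is open in that round. This gives $\sum_ew_e\le Q+2$.

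**(b)** The same cancellation in each round gives $\sum_ew_ey_e=0$. Replacing a matured $e$ changes one weight by at most $3\delta w_e$. For the weight vectors $w,w'$ of consecutive rounds in the phase, $\|p_{t+1}-p_t\|_1\le2\|w'-w\|_1/W$. So the total variation of $p_t$ in the phase is at most $12\delta Q=3/(2\delta)$.

Let $\mathbf 1_k$ be the $k$th unit vector. Summation by parts gives, on any subinterval of the phase,
$$\Big|\sum_t\langle p_t-\mathbf 1_k,\ \widehat\ell_t-\ell_t\rangle\Big|\le\theta\Big(4+\frac3{2\delta}\Big)\le\frac h2.\tag{6}$$
In particular $|y_e-x_e|\le h/2$, which proves (b).

**(c)** The last segment of $k$ has weight at most $2$. The values of its earlier segments therefore sum to at most $h\ln(2K)/\delta$. Adding $2h$ for the last segment and $h/2$ for (6) gives at most $Ah$. ∎

By (b), a complete phase has $h\le2T$. Since $h_0\ge16$, there are at most $\nu$ phases.

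**Lemma 2.** *Each channel takes each segment $e$ with probability exactly $w_e/4$, and with conditional probability at most $w_e/2$ given its past. The law of $J_t$ is within total variation distance $1/T$ of $p_t$.*

*Proof.* Use induction on the order of the offers. A channel holds at most one segment, so it is idle when $e$ is offered with probability $1-b_e/4$. Multiplying by $w_e/(4-b_e)$ gives $w_e/4$. The conditional bound follows from $b_e\le2$.

Given that one of the channels $1,\dots,N$ is busy, $J_t$ has law $p_t$. All of them are idle with probability $(1-W/4)^N\le(7/8)^N\le1/T$. ∎

**Number of segments taken.** By Lemmas 1(a) and 2, each channel's count is dominated by a sum of independent Bernoulli variables with mean at most $\nu Q$. The probability that some count exceeds $2\nu Q$ is at most $(N+1)\exp(-\nu Q/3)\le1/T$.

**Regret.** Let $D_e:=\sum_{t\in I_e}(\ell_t[J_t]-\ell_t[k_e])$. This variable is independent of channel $0$, and Lemma 2 gives $|\mathbb ED_e-y_e|\le1$.

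Relative to playing $J_t$, a duel on $e$ saves $\sum_{t\in I_e}\frac{1+s_t}2d_t$. Given the channels, (2) bounds the expected saving below by $\frac12(D_e+\gamma|D_e|-r)$. By Lemma 2 and Jensen's inequality, the expected saving in a phase is at least
$$\frac18\sum_ew_e\big(y_e+\gamma|y_e|-r-2\big).$$
By Lemma 1, this is always at least $-(r+2)Q/4$. In a complete phase, using $r+2\le\gamma h/8$, it is at least
$$\frac18\Big(\frac{\gamma hQ}2-2Q(r+2)\Big)\ge\frac{\gamma hQ}{32}=2Ah.$$

Now combine this with Lemma 1(c), and pay $1$ in total for replacing $p_t$ by the law of $J_t$. If the last phase has scale $2^Ph_0$, the expected regret against any action is at most
$$1-\sum_{j<P}A2^jh_0+A2^Ph_0+\frac{(r+2)Q}4=1+Ah_0+\frac{(r+2)Q}4.$$
Substituting the parameters proves the proposition. ∎

## Appendix C. Proof of Proposition 3

### C.1 The momentum duel

Fix $\tau\in[T]$, $q\in(0,\frac12]$ and $\theta\ge0$. Cut $[T]$ into $n_\tau:=\lceil T/\tau\rceil$ consecutive blocks of length $\tau$, the last possibly shorter. Set
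$$g_0:=\sqrt T+6\theta+6\sqrt{\tau\ln T/q}+6\ln T/q.$$
For a duel on the interval $I$, put $d_t=0$ outside $I$ and define:

- $D_t:=\sum_{s\le t}d_s$;
- $C_t$, the sum of $d_s$ over the blocks before the one containing $t$;
- $Y_t:=D_{t-1}-C_t$;
- $\Phi_t\ge0$, where $\Phi_t^2:=D_t^2+\sum_{\text{blocks }\mathcal B}\big(\sum_{s\in\mathcal B,\,s\le t}d_s\big)^2$.

Expanding the squares gives
$$\Phi_t^2-\Phi_{t-1}^2=2(C_t+2Y_t)d_t+2d_t^2.\tag{7}$$

The duel needs $C_t$ before round $t$. After round $t$, it needs an estimate $\widehat\Phi_t$ that is within $3\theta$ of $\Phi_t$ and does not depend on the duel's own randomness. It operates as follows.

1. **Scale and mode.** Draw $g$ uniformly from $\{2^jg_0:0\le j<\nu\}$, and choose *coarse* or *fine* mode by a fair coin. Round $t\in I$ is *active* if $\widehat\Phi_s<g$ for all earlier $s\in I$.

2. **Samples.** In each round, independently with probability $q$, draw a fair sign $z_t$ and learn the loss $\lambda_t$ of the corresponding option ($i$ for $+1$, $J_t$ for $-1$). Set $\widehat d_t=-2z_t\lambda_t/q$ in these rounds and $\widehat d_t=0$ otherwise. Then $\mathbb E\widehat d_t=d_t$. Define $\widehat Y_t$ from $\widehat d$ in the same way as $Y_t$ from $d$.

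3. **Target.** In inactive rounds, $u_t=0$. In active rounds, $u_t=C_t/(16g)$ in coarse mode. In fine mode, $u_t$ is the projection of $\widehat Y_t/(8g)$ onto $[-\frac12,\frac12]$.

4. **Lazy sign.** Maintain a sign $\bar s_t$, initially uniform. When the target rises from $u$ to $u'$, a negative sign flips with probability $(u'-u)/(1-u)$. When it falls, a positive sign flips with probability $(u-u')/(1+u)$. Given the targets, $\bar s_t$ has mean $u_t$.

5. **Play.** In the *observing version*, $s_t=\bar s_t$ and samples use extra observations. In the *probing version*, $s_t=z_t$ in sample rounds and $s_t=\bar s_t$ otherwise.

**Lemma 3.** *Both versions are $\big(1/(1024\nu),\,g_0\big)$-duels. The expected number of flips is at most $2\sqrt T$. In coarse mode, given $g$, the number of flips is dominated by a sum of independent Bernoulli variables with mean at most $\sqrt{n_\tau}$.*

*Proof.* Fix $g$. The active rounds are then deterministic, and we let $\zeta$ be the last one. Since $3\theta\le g/2$, every active round has $\Phi_{t-1}\le\frac32g$. Hence $|Y_t|\le\frac32g$ and $|C_t|\le3g$ in these rounds, and $|u_t|\le\frac12$ in both modes.

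*Projection error.* Each $\widehat d_t-d_t$ has variance at most $4/q$ and absolute value at most $3/q$. Bernstein's inequality gives $\mathbb P(|\widehat Y_t-Y_t|>g_0)\le2T^{-3}$. In an active round, the projection acts only on this event, and changes the target by at most $\tau/(4qg)\le T/4$. Its total effect on $\mathbb E\sum u_td_t$ is therefore at most $1$.

*Gain.* We have $\mathbb Es_t=c\,\mathbb Eu_t$, where $c=1$ or $c=1-q$ according to the version, so $c\in[\frac12,1]$. Averaging over the modes and using (7),
$$\mathbb E\sum_{t\in I}s_td_t\ge c\Big(\frac1{32g}\sum_{t\text{ active}}(C_t+2Y_t)d_t-1\Big)\ge\frac{\Phi_\zeta^2}{128g}-\frac T{32g}-1.$$

Let $D:=\sum_{t\in I}d_t$. If $g\le|D|$, then $\Phi_\zeta\ge g/2$: either $\widehat\Phi_\zeta\ge g$, or $\zeta$ is the last round of $I$ and $\Phi_\zeta\ge|D|$.

If $|D|\ge g_0$, then $g\in(|D|/2,|D|]$ with probability $1/\nu$, and the first term is then at least $|D|/1024$. So for every $D$, the overall expectation is at least
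$$\frac{|D|-g_0}{1024\nu}-\frac{g_0}{32}-1\ge\frac{|D|}{1024\nu}-g_0.$$

*Flips.* Given the targets and the earlier signs, a flip has probability at most $2|u_{t+1}-u_t|$. In fine mode, the total variation of $u$, including its returns to zero, is at most $\sum_t|\widehat d_t|/(4g)$. The mean of this is at most $T/(2g)$.

In coarse mode, the total variation is at most $\Sigma/(8g)$, where $\Sigma$ sums the absolute totals of the blocks completed before round $\zeta$. Clearly $\Sigma\le T$, and Cauchy–Schwarz gives $\Sigma\le\sqrt{n_\tau}\,\Phi_{\zeta-1}\le\frac32g\sqrt{n_\tau}$. Since $g\ge\sqrt T$, both claims follow. ∎

In Algorithm 1, a switch requires a change in some channel, a flip, or a probe in the current or previous round. By Proposition 2 and Lemma 3, the expected regret including switching costs is
$$\widetilde O\big(\sqrt T+\theta+\sqrt{\tau/q}+1/q\big),\quad\text{plus }2qT\text{ in the probing version.}\tag{8}$$

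### C.2 Implementation with alerts

The monitor runs Algorithm 1 with $\theta=0$. It draws the scale and mode of each duel, computes $C_t$ and $\Phi_t$ exactly, and maintains the sign in coarse mode. The learner takes the samples and maintains the sign in fine mode.

The monitor sends an alert when a channel changes, a duel becomes inactive, or a coarse sign flips. An alert contains two actions, the index of $g$, and $O(1)$ further bits. None of this requires observing the learner.

Suppose that no channel takes more than $2\nu Q$ segments. By Lemma 3 and the Chernoff bound, there are then at most $4\nu Q\sqrt{n_\tau}$ coarse flips with probability at least $1-1/T$. So with probability at least $1-2/T$, the number of alerts is at most $M_0\sqrt{n_\tau}$, where
$$M_0:=10(N+1)\nu Q=O(\log^2K\log^4T).$$

For $M\ge M_0$, choose $\tau=\lceil T/\lfloor(M/M_0)^2\rfloor\rceil$. This meets the message budget, and $\tau\le1+2TM_0^2/M^2$. For $n:=qT\ge\sqrt T/4$, the first expression in (8) is then $\widetilde O(\sqrt T+T/(M\sqrt n))$. Let $n_0:=\max\{\sqrt T,(T/M)^{2/3}\}$.

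- If $B\le n_0$, use the probing version with $n=n_0/4$. The regret is $\widetilde O(n_0)$.
- If $B>n_0$, use the observing version with $n=\min\{B,T\}/4$. The regret is $\widetilde O(\sqrt T+T/(M\sqrt B))$. The observation budget is exceeded with probability at most $\exp(-B/2)=O(1/T)$.

In each case this is the bound of Theorem 1. ∎

## Appendix D. Proof of Theorem 3

### D.1 Lower bound

We may assume $m:=4M\le T$. Use the construction of Appendix A.1 with all $K$ actions. Under $P_0$, every epoch has $\mu=0$. Under $P_{j,k}$, epoch $j$ instead has $\mu=-\epsilon\mathbf 1_k$.

Let $R$ be the algorithm's worst-case expected regret. All actions have the same mean under $P_0$, so $\mathbb E_0S\le R+2$. Put
$$n:=R+2+B,\qquad\epsilon:=\frac\sigma{8\sqrt\nu}\min\big\{1,\sqrt{Km/n}\big\}.$$

Stop the transcript of epoch $j$ at the first request in that epoch. This is a stopping time, because the learner makes the requests. Let $F_{j,k}$ be the fraction of the epoch's rounds that are played after this request or in which $k$ is played. It is determined by the earlier history and the stopped transcript. Comparing with action $k$ gives
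$$R+2\ge\epsilon H(1-\mathbb E_{j,k}F_{j,k}).$$

At most a quarter of the epochs contain a request. The average of $\mathbb E_0F_{j,k}$ over $(j,k)$ is thus at most $\frac14+\frac1K\le\frac34$.

The history before epoch $j$ has the same law under $P_0$ and $P_{j,k}$. For $\Delta=\epsilon\mathbf 1_k$, each square in (3) is nonzero for at most two values of $k$. By (4), the KL divergence from $P_0$ to $P_{j,k}$ on the stopped transcript, averaged over $(j,k)$, is at most
$$\frac{\epsilon^2\nu(m+n)}{\sigma^2Km}\le\frac1{32}.$$
Pinsker's and Jensen's inequalities now bound the average of $\mathbb E_{j,k}F_{j,k}$ by $\frac78$. Hence
$$R+2\ge\frac{\epsilon H}8=\widetilde\Omega\left(\min\left\{\frac TM,\ T\sqrt{\frac K{M(R+2+B)}}\right\}\right).$$
Considering $B\ge R+2$ and $B<R+2$ separately, and adding the $\Omega(\sqrt T)$ bound, proves the claim.

### D.2 Upper bound

If $M<2M_0$, ignore the reports. Regret $\widetilde O(\min\{T,K^{1/3}T^{2/3},T\sqrt{K/B}\})$ is achievable without messages (Arora et al., 2012; Cheng et al., 2023, Proposition 2). This is within polylogarithmic factors of the claim.

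Otherwise set $\tau=\lceil2T/M\rceil$. The learner runs Algorithm 1 and the momentum duel itself. It requests the cumulative losses at the start of each block after the first, and whenever a channel changes. Provided the estimates below are accurate, this takes at most $M/2+M_0\le M$ reports with probability at least $1-1/T$.

**Constructing $\widehat L_t$.** Take *tracking samples*, independent across rounds and of all other randomness, that reveal each $\ell_t[k]$ with probability $q'$. Let $t_0<t$ be the last multiple of $\tau$. Define $\widehat L_t[k]$ as $L_{t_0}[k]$ plus the importance-weighted estimate of $L_t[k]-L_{t_0}[k]$, with this estimate projected onto $[0,\tau]$. By Bernstein's inequality and a union bound, with probability at least $1-1/T$ all errors are at most
$$\theta=\widetilde O\big(\min\{\tau,\sqrt{\tau/q'}\}\big).$$
Condition on tracking samples for which this holds. Then $\widehat L$ is a fixed sequence, as Appendix B requires.

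**Running the duel.** Every duel starts with a report, and $J_t$ is constant between reports. The learner therefore knows $D_t$ exactly at each report, and hence knows $C_t$ and all completed block totals. Between reports, $\widehat L_t$ gives $D_t$ and the current block total to within $2\theta$ each, and so gives $\Phi_t$ to within $3\theta$. These estimates do not use the duel's randomness, so (8) applies.

Let $R_0:=\min\{T/M,(KT^2/M)^{1/3}\}$.

**Case 1: $T\sqrt{K/(MB)}<R_0$.** Here $B>KM$ and $B^3>KT^2/M$, which together give $B>\sqrt T$. Use extra observations for all samples, and track the actions independently. Take $q'=B/(8KT)$ and $q=\min\{\frac12,B/(8T)\}\ge q'$.

The number of observations is at most a sum of independent Bernoulli variables with mean at most $B/4$. The budget therefore holds with probability $1-O(1/T)$. Since $1/q'\le4\tau$, the bound (8) is $\widetilde O(\sqrt T+T\sqrt{K/(MB)})$.

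**Case 2: $T\sqrt{K/(MB)}\ge R_0$.** Let $n=(\sqrt T+R_0)/8$ and $q=n/T$, and use the probing version. Independently make each round a *tracking round* with probability $q$. In such a round, the learner overrides Algorithm 1 and plays a uniformly random action, so $q'=q/K$.

Run Algorithm 1 and its duels on the sequence in which the losses of tracking rounds are set to zero, and let the reports refer to this sequence. Given the tracking samples, the sequence is fixed. With probability $1-O(1/T)$, there are $O(n+\log T)$ tracking rounds. Each adds at most $1$ to the estimation error and at most $3$ to the regret. Thus we may take
$$\theta=\widetilde O\big(n+\min\{T/M,\ T\sqrt{K/(Mn)}\}\big)=\widetilde O(n).$$

Finally, $(8n)^3\ge\max\{TR_0,R_0^3\}\ge T^2/M$. Hence $\sqrt{\tau/q}=O(T/\sqrt{Mn})=O(n)$, and also $1/q\le8\sqrt T$. By (8), the regret is $\widetilde O(\sqrt T+R_0)$. ∎
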